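\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\UCB}{\mathrm{UCB}}

\title{\textbf{A One-Step Analysis of Bandit Learning\\ in Decentralized Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the conflict-avoiding UCB algorithm, with which the players in a two-sided market learn their preferences without communicating. Liu, Ruan, Mania and Jordan showed that, under arbitrary preferences, it leaves the market unstable in $\Ocal(\log(T)^2)$ of the first $T$ rounds in expectation. We give a short, self-contained proof of their theorem. It consists of the usual UCB count, an elementary path to a stable matching, and one inequality that is summed over time. The proof also gives a better bound: $\log(T)^2$ becomes $\log(T)$, and the exponent $N^4$ in the dependence on the number of players becomes $2N^2$. The same UCB count yields their regret and incentive rates for markets in which all arms rank the players alike.
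\end{abstract}

\section{Introduction}

Any theory of learning in markets has to answer the following question: \emph{when one participant errs while learning, how much does the whole market pay?} In a matching market the cost can spread. A player who tries the wrong partner may displace a second player, who displaces a third, and without a clearinghouse nobody is in charge of repairing the damage.

Matching bandits make this question precise. The model goes back to \citet{das05}, and \citet{liu20} gave regret guarantees for its centralized version. For the decentralized version, \citet{liu21} proposed the \emph{Conflict-Avoiding Upper Confidence Bound} algorithm (CA-UCB). Their main theorem bounds its expected number of unstable rounds under arbitrary preferences.

Their proof looks back from each round over a window of earlier rounds. Either some player misranked the arms during the window, or the market failed to settle although all rankings were right. The first event is converted into an event about successful pulls and then bounded by the UCB argument. The second is bounded by cutting the window into blocks and invoking a theorem of \citet{abeledo95} on paths to stability. Finally the window length is tuned to balance the two bounds, which costs a factor of $\log(T)$.

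Our proof examines one round at a time. We give each configuration of the market a potential in $(0,1]$ that decays geometrically with its distance from stability. While the market is unstable the potential doubles in expectation, up to a correction in the rounds where a player successfully pulls a wrong arm. Since the potential is bounded, unstable rounds are paid for by wrong pulls, and these are exactly what the UCB argument counts.

\begin{theorem}[Informal main results]\label{thm:informal}
Let $N$ players run CA-UCB on $L$ arms for $T$ rounds, and let $\Delta$ be the smallest gap between a player's mean rewards. Under arbitrary preferences, the expected number of unstable rounds and each player's stable regret are
\[
\Ocal\Big((2/\eps)^{2N^2}\,NL\,\frac{\log(T)}{\Delta^2}\Big)
\tag{Theorem~\ref{thm:main}, Corollary~\ref{cor:regret}}
\]
where $\eps$ is the probability that a given player is the only one to reconsider their arm in a round. If all arms rank the players alike and there are no delays, the stable regret and the gain from a unilateral deviation are both
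\[
\Ocal\Big(N^2L\,\frac{\log(T)}{\Delta^2}\Big).
\tag{Proposition~\ref{prop:global}}
\]
\end{theorem}

Section~\ref{sec:setting} recalls the model. Section~\ref{sec:alg} states the algorithm and counts its mistakes. Section~\ref{sec:global} treats globally ranked players. Section~\ref{sec:general}, which does not depend on Section~\ref{sec:global}, proves the main theorem. Section~\ref{sec:related} traces the ideas we borrow, and Section~\ref{sec:discussion} compares the two proofs and lists open questions. The only result that the proofs use without derivation is the Chernoff bound.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{liu21}. There is a set $\mathcal N$ of $N$ players and a set $\mathcal K$ of $L$ arms, with $2\le N\le L$. Each arm $a$ has a strict order $\succ_a$ on the players. Each player $p$ has distinct, unknown mean rewards $\mu^{(p)}_a>0$, which define a strict order $\succ_p$ on the arms. We put
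\[
\Delta:=\min_{p}\min_{a\ne a'}\big|\mu^{(p)}_a-\mu^{(p)}_{a'}\big|.
\]

A \emph{profile} is any map $m:\mathcal N\to\mathcal K$, and $m_t$ denotes the profile of arms attempted in round $t$. Among the players who attempt $a$, the one ranked highest by $\succ_a$ \emph{wins} $a$, and the others receive nothing. The winner $p$ receives an independent reward $X$ from a fixed distribution with mean $\mu^{(p)}_a$, which is $\sigma$-sub-Gaussian:
\[
\E\exp\big(\theta(X-\mu^{(p)}_a)\big)\le\exp(\sigma^2\theta^2/2)\qquad\text{for all }\theta\in\mathbb R .
\]
Players see their own rewards and the winner of each arm, and they know who outranks them at each arm.

A profile $m$ is \emph{stable} \citep{gale62} if it is injective and has no blocking pair. A blocking pair is a pair $(p,a)$ such that $a\succ_p m(p)$, and $a$ is either vacant or prefers $p$ to its occupant. We write $M^*$ for the set of stable profiles and $\underline m(p)$ for the worst arm that $p$ receives in any of them. The \emph{pessimal stable regret} of $p$ is
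\[
R_p(T):=T\mu^{(p)}_{\underline m(p)}-\E[\text{total reward of $p$ in rounds }1,\dots,T].
\]

\paragraph{Best responses.} The \emph{plausible set} and the \emph{best response} of $p$ at a profile $m$ are
\[
S_p(m):=\{a:\text{no player $q$ has } m(q)=a \text{ and } q\succ_a p\},
\qquad
b_p(m):=\operatorname*{argmax}_{a\in S_p(m)}\mu^{(p)}_a .
\]
We record three immediate facts.
\begin{itemize}
\item[(F1)] $S_p(m)$ does not depend on $m(p)$, and $p$ wins under $m$ if and only if $m(p)\in S_p(m)$.
\item[(F2)] $b_p(m)$ exists and is one of the $N$ favorite arms of $p$, since the other players exclude at most $N-1$ arms.
\item[(F3)] $m\in M^*$ if and only if $m(p)=b_p(m)$ for all $p$. Indeed, $m$ is injective exactly when $m(p)\in S_p(m)$ for all $p$, and then $(p,a)$ blocks exactly when $a\in S_p(m)$ and $a\succ_p m(p)$.
\end{itemize}

\section{Algorithm: Conflict-Avoiding UCB and Its Mistakes}\label{sec:alg}

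Let $\widehat\mu^{(p)}_{a,n}$ be the average of the first $n$ rewards that $p$ obtains from $a$. If $p$ has won $a$ exactly $n$ times before round $t$, their index for $a$ is $\infty$ when $n=0$, and otherwise
\begin{equation}\label{eq:ucb}
\UCB^{(p)}_a(t):=\widehat\mu^{(p)}_{a,n}+w_t(n),\qquad w_t(n):=\sigma\sqrt{\frac{6\log t}{n}} .
\end{equation}

\begin{quote}
\textbf{CA-UCB with delay probability $\lambda\in[0,1)$} \citep{liu21}. In round $1$ each player attempts a uniformly random arm. In each round $t\ge2$, each player $p$ tosses a fresh independent coin.
\begin{itemize}
\item With probability $\lambda$, $p$ is \emph{delayed} and attempts $m_{t-1}(p)$ again.
\item Otherwise $p$ is \emph{active} and attempts an arm of largest index in $S_p(m_{t-1})$, breaking ties arbitrarily.
\end{itemize}
\end{quote}

\paragraph{Normalization.} \citet{liu21} use the width $\sqrt{3\log t/(2n)}$. They call the rewards $1$-sub-Gaussian, and their Appendix~B takes a deviation of this width to have probability at most $t^{-3}$. In our notation, both their width and their tail bound correspond to $\sigma=1/2$. If $1$-sub-Gaussian is read as $\sigma=1$, their width must be enlarged, since otherwise no polylogarithmic bound holds (Appendix~\ref{app:example}). We treat every $\sigma>0$ and obtain their main inequality, with its constants, for all $\sigma\le1$.

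\medskip
The analysis rests on the following definition.

\begin{definition}[Mistake]
Player $p$ makes a \emph{mistake} in round $t\ge2$ if $p$ is active, $m_t(p)\ne b_p(m_{t-1})$, and $p$ wins $m_t(p)$.
\end{definition}

A wrong ranking that is not acted on is not a mistake, and neither is a wrong attempt that loses. Every mistake therefore produces a sample of the wrong arm, so the single-player argument of \citet{auer02} applies directly.

\begin{lemma}[Number of mistakes]\label{lem:ucb}
Whatever the other players do, the expected number of mistakes that a player running CA-UCB makes up to round $T\ge2$ is at most
\[
C_T:=L\Big(\frac{24\sigma^2\log T}{\Delta^2}+3\Big).
\]
\end{lemma}

\begin{proof}
Fix the player $p$ and drop the superscript. Draw the sequence of rewards of $p$ from each arm in advance, so that every $\widehat\mu_{a,n}$ is defined. Call a round $t\ge2$ \emph{accurate} if $|\widehat\mu_{a,n}-\mu_a|<w_t(n)$ for all arms $a$ and all $1\le n<t$. By the Chernoff bound each of these inequalities fails with probability at most $2\exp(-nw_t(n)^2/(2\sigma^2))=2t^{-3}$. The expected number of inaccurate rounds is thus at most $2L\sum_{t\ge2}t^{-2}\le 2L$.

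Suppose that $p$ makes a mistake on $a$ in an accurate round $t\le T$, having won $a$ exactly $n$ times before. Let $b=b_p(m_{t-1})$. If $n\ge1$, then
\[
\mu_a+2w_t(n)>\UCB_a(t)\ge\UCB_b(t)>\mu_b\ge\mu_a+\Delta .
\]
Hence $0\le n<24\sigma^2\log T/\Delta^2$ in all cases. Different mistakes on $a$ have different values of $n$, so at most $24\sigma^2\log T/\Delta^2+1$ of them occur in accurate rounds. Sum over the $L$ arms and add the inaccurate rounds.
\end{proof}

\section{Globally Ranked Players}\label{sec:global}

Suppose in this section that every arm has the ranking $p_1\succ\dots\succ p_N$. Number the arms so that, for each $k\le N$, $a_k$ is the favorite arm of $p_k$ outside $\{a_1,\dots,a_{k-1}\}$. By (F3), the only stable profile is $p_k\mapsto a_k$. Let $u_k$ be the mean reward of $a_k$ for $p_k$, and let $v_k$ be the largest mean reward of $p_k$.

\begin{proposition}[Regret and incentives under globally ranked players]\label{prop:global}
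Let $\lambda=0$ and $T\ge 2$, and let $p_1,\dots,p_{k-1}$ run CA-UCB. If $p_k$ also runs CA-UCB, then $R_{p_k}(T)\le u_k(k+k^2C_T)$. Whatever algorithm $p_k$ runs, $R_{p_k}(T)\ge-(v_k-u_k)(k+k^2C_T)$.
\end{proposition}

This gives the regret rate and the incentive guarantee announced in Theorem~1 of \citet{liu21}.\footnote{We do not reproduce the explicit expressions in their Sections~4 and~6, which contain a factor $L-k$ and involve only gaps to stable arms. Their upper bound needs adjusting when $k=L$. Take $N=L=k=T=2$, and give $p_2$ the means $1.2$ on $a_1$ and $1$ on $a_2$. That bound is then zero, but $p_2$ loses round $1$ with probability $1/2$ and has regret at least $2-0.6-1.2>0$.}

\begin{proof}
Call round $t$ \emph{$k$-clean} if $t>k$ and none of $p_1,\dots,p_k$ makes a mistake in rounds $t-k+1,\dots,t$. Suppose that these $k$ players run CA-UCB. A mistake spoils at most $k$ rounds, so by Lemma~\ref{lem:ucb} the expected number of rounds $t\le T$ that are not $k$-clean is at most $k+k^2C_T$.

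We claim that in a $k$-clean round $p_j$ wins $a_j$ for all $j\le k$. This is vacuous for $k=0$. If $t$ is $k$-clean with $k\ge1$, then $t-1$ and $t$ are both $(k-1)$-clean. By induction,
\[
S_{p_k}(m_{t-1})=S_{p_k}(m_t)=\{a_k,\dots,a_L\}.
\]
So $p_k$, who is active, wins in round $t$. As this is not a mistake, the arm won is $a_k$, which proves the claim.

Thus $p_k$ has no regret in $k$-clean rounds and regret at most $u_k$ in any other round, which gives the upper bound. For the lower bound, in a $(k-1)$-clean round $p_k$ can only win an arm in $\{a_k,\dots,a_L\}$, of mean at most $u_k$. In any other round the mean is at most $v_k$.
\end{proof}

\section{Arbitrary Preferences}\label{sec:general}

We now drop all assumptions on the preferences and take $\lambda\in(0,1)$. The probability that a given player is the only active one in a given round is
\[
\eps:=(1-\lambda)\lambda^{N-1}\le 1/4 .
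\]

\begin{theorem}[Convergence to stability]\label{thm:main}
Let all players run CA-UCB with $\lambda\in(0,1)$. For every $T\ge2$,
\begin{equation}\label{eq:main}
\sum_{t=1}^T\P(m_t\notin M^*)\le\Big(\frac2\eps\Big)^{2N^2}NL\Big(\frac{24\sigma^2\log T}{\Delta^2}+4\Big).
\end{equation}
In particular, if $\sigma\le1$,
\begin{equation}\label{eq:lrmj}
\sum_{t=1}^T\P(m_t\notin M^*)\le 24\,\frac{N^5L^2}{\eps^{N^4+1}}\,\log(T)\Big(\frac{\log T}{\Delta^2}+3\Big).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:lrmj} is the main theorem of \citet[Section~5]{liu21}. A player $p$ has mean reward at least $\mu^{(p)}_{\underline m(p)}$ in a stable round and at least $0$ in any other. Their regret bound follows, with the same improvement.

\begin{corollary}[Pessimal stable regret]\label{cor:regret}
In the setting of Theorem~\ref{thm:main}, $R_p(T)$ is at most $\mu^{(p)}_{\underline m(p)}$ times the right-hand side of~\eqref{eq:main}, for every player $p$.
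\end{corollary}

\paragraph{Proof sketch.} Every profile can be made stable by at most $2N^2$ single-player best responses. At an unstable profile, with probability $\eps$ only the first player on a shortest such path is active. That player either shortens the path or makes a mistake. At a stable profile nothing changes unless somebody makes a mistake. We let each step along the path multiply the potential by $2/\eps$. The one favorable outcome then outweighs all the others, and we never need to examine them.

\medskip
A \emph{move} by $p$ at $m$ replaces $m(p)$ with $b_p(m)$ and leaves all other attempts as they are. The next lemma adapts the two-phase argument of \citet{ackermann08} from matchings to profiles; see also \citet{etesami24}.

\begin{lemma}[First up, then down]\label{lem:path}
From any profile, some sequence of at most $2N^2$ moves leads to $M^*$.
\end{lemma}

\begin{proof}
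First, as long as some player $p$ has $b_p(m)\succ_p m(p)$, let such a player move. Each move takes the mover strictly up their own list, to one of their $N$ favorite arms by (F2). So this phase ends within $N^2$ moves, and then
\begin{equation}\label{eq:inv}
m(p)\succeq_p b_p(m)\qquad\text{for all }p .
\end{equation}

Next, as long as some player $p$ has $m(p)\ne b_p(m)$, let such a player move, and call the result $m'$. We check that \eqref{eq:inv} persists. It gives $m(p)\succ_p b_p(m)$, so $a:=m(p)$ is not in $S_p(m)$. Hence some $q\succ_a p$ also attempts $a$. This $q$ stays, and excludes from $a$ everyone whom $p$ excluded. Thus no plausible set grows, and $m'(r)\succeq_r b_r(m)\succeq_r b_r(m')$ for every player $r$, including $p$.

By \eqref{eq:inv}, each move of the second phase takes the mover strictly down their list, again to one of their $N$ favorite arms. So this phase also ends within $N^2$ moves. The final profile is stable by (F3).
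\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d(m)$ be the least number of moves leading from $m$ to $M^*$, and define
\[
\Phi(m):=(\eps/2)^{d(m)},\qquad \delta:=(\eps/2)^{2N^2}.
\]
By Lemma~\ref{lem:path}, $\delta\le\Phi\le1$. Let $Z_t$ be the indicator that some player makes a mistake in round $t$, and let $\mathcal F_t$ be the history of the first $t$ rounds. We claim that for all $t\ge2$,
\begin{equation}\label{eq:drift}
\E\big[\Phi(m_t)+Z_t\mid\mathcal F_{t-1}\big]\ \ge\ \Phi(m_{t-1})+\delta\,\mathbf 1\{m_{t-1}\notin M^*\}.
\end{equation}
Fix the history and write $m=m_{t-1}$.

\emph{Case 1: $m$ is stable.} It suffices to show that $m_t\ne m$ implies $Z_t=1$. Suppose that $p$ attempts $a\ne m(p)$. Then $p$ is active, so $a\in S_p(m)$. Let $q$ be the winner of $a$ in round $t$. We have $m(q)\ne a$: this is clear if $q=p$, and otherwise it follows from $q\succ_a p$ and $a\in S_p(m)$. So $q$ is active and wins $a\ne m(q)=b_q(m)$, which is a mistake.

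\emph{Case 2: $m$ is unstable.} Let $p$ make the first move of a shortest sequence from $m$ to $M^*$. With conditional probability $\eps$, $p$ is the only active player in round $t$. In that event $m_t(p)\in S_p(m)=S_p(m_t)$, so $p$ wins by (F1). Then either $m_t(p)=b_p(m)$ and $d(m_t)=d(m)-1$, or $Z_t=1$. Either way $\Phi(m_t)+Z_t\ge(\eps/2)^{d(m)-1}$. As $\Phi(m_t)+Z_t$ is never negative, the left-hand side of \eqref{eq:drift} is at least
\[
\eps\,(\eps/2)^{d(m)-1}=2\Phi(m)\ge\Phi(m)+\delta .
\]

This proves \eqref{eq:drift}. Taking expectations, summing over $t=2,\dots,T$ and applying Lemma~\ref{lem:ucb} to each player, we get
\[
\delta\sum_{t=1}^{T-1}\P(m_t\notin M^*)\ \le\ \E\Phi(m_T)-\E\Phi(m_1)+\sum_{t=2}^T\E Z_t\ \le\ 1+NC_T .
\]
Round $T$ adds at most $1\le1/\delta$ to the sum, so $\sum_{t=1}^{T}\P(m_t\notin M^*)\le(2+NC_T)/\delta$. Since $2\le NL$, this gives \eqref{eq:main}.

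To deduce \eqref{eq:lrmj}, compare the three factors of \eqref{eq:main} in turn. Since $\eps\le1/4$ and $N\ge2$, we have $(2/\eps)^{2N^2}\le\eps^{-3N^2}\le\eps^{-(N^4+1)}$. Since $T\ge2$, we have $NL\le N^5L^2\log T$. Since $\sigma\le1$, the last factor is at most $24(\log T/\Delta^2+3)$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \citet{liu21}, to whom the algorithm and the bound \eqref{eq:lrmj} are due. Two of their observations reappear in our proof: a lone active player always wins, and a stable matching persists while the players' rankings are right. Case~1 sharpens the second, by showing that every departure from stability includes a wrong attempt that \emph{wins}. Section~\ref{sec:global} condenses their induction on the players' ranks. \citet{kong22} analyzed a Thompson sampling version of the algorithm, and their bound also contains the factor $\eps^{-N^4}\log(T)^2$. We are not aware of an earlier $\Ocal(\log T)$ bound for CA-UCB under arbitrary preferences.

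Better rates are known for other algorithms, which proceed in synchronized phases. \citet{basu21} obtained regret $\Ocal(\log(T)^{1+\eta})$ in general markets for any $\eta>0$. \citet{zhang22} and \citet{kong23} obtained logarithmic regret against the player-optimal matching, with polynomial dependence on the size of the market. These results do not concern CA-UCB. \citet{li25} survey the area.

Paths to stability under known preferences were studied by \citet{roth90} and \citet{abeledo95}. \citet{ackermann08} showed that $2NL$ best responses suffice, by letting matched players move first and unmatched players afterwards. \citet{etesami24} consider the game whose actions are attempts. They prove that its pure equilibria are the stable matchings, which is (F3), and that it is weakly acyclic. We therefore claim no novelty for the idea of Lemma~\ref{lem:path}. We prove it for profiles because a delayed loser keeps attempting the same arm and may inherit it when the winner leaves, which does not happen in dynamics on matchings.

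The probabilistic tools are also classical. Best responses with inertia converge in weakly acyclic games because a path to equilibrium is followed with positive probability \citep{young04}. Exponential potentials and summed drift inequalities are standard ways to bound occupation times \citep{hajek82,meyn93}. Our contribution is inequality~\eqref{eq:drift}, which ties such a potential to the quantity that the UCB argument controls.

\section{Discussion}\label{sec:discussion}

\paragraph{What has been removed.} Inequality \eqref{eq:drift} replaces the decomposition over a window, the geometric estimate over blocks, the double sum over rounds and lags, and the choice of window length. Counting only winning attempts removes the step that converts ranking errors into pulls. Lemma~\ref{lem:path} replaces the theorem of \citet{abeledo95}. Finally, we condition only on the past. A window argument conditions on correct rankings throughout the window, an event that depends on the delay coins tossed within it and so calls for further care.

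\paragraph{Dependence on the horizon.} \citet{liu21} asked whether the rate $\log(T)^2$ is optimal, and Theorem~\ref{thm:main} shows that their own algorithm does better. The order $\log T$ in \eqref{eq:main} cannot be lowered in general. A player whom all arms rank first faces an ordinary bandit problem, to which the lower bound of \citet{lai85} applies, and each suboptimal pull by that player makes the round unstable.

\paragraph{Conclusion and open questions.} The instability of CA-UCB is controlled by its number of mistakes, with a factor that depends only on $N$ and $\lambda$. Two questions remain.
\begin{enumerate}
\item \emph{Size of the market.} The factor is still exponential. Random best responses can need exponential time even under known preferences \citep{ackermann08}. What is the worst-case dependence on $N$ for CA-UCB?
\item \emph{Other learning rules.} The proof of \eqref{eq:drift} uses nothing about the indices, only that active players choose plausible arms. Which other rules satisfy a version of Lemma~\ref{lem:ucb}? Each of them inherits a logarithmic bound.
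\end{enumerate}

\appendix

\section{Example~\ref{ex:width}}\label{app:example}

This example shows that the width must be matched to the noise, as we assumed in Section~\ref{sec:alg}. It is not used in any proof.

\begin{example}[Unit variance with width $\sqrt{3\log t/(2n)}$]\label{ex:width}
Let $N=L=2$, and let both arms rank $p_1$ first. For $p_1$, let $a_1$ pay a Gaussian reward with mean $2$ and variance $1$, and let $a_2$ always pay $1$. Put $x=1+\sqrt{(3/2)\log T}$. Consider the event that $p_1$ attempts $a_1$ in round $1$, receives less than $2-x$, and is active in round $2$. With $G$ a standard Gaussian, its probability is
\[
\frac{1-\lambda}{2}\,\P(G>x)=T^{-3/4-o(1)} .
\]
On this event, as long as $a_1$ has a single sample and $t\le T$, its index is below $1$, while the index of $a_2$ is always at least $1$. So $p_1$ attempts $a_2$ in all of the rounds $2,\dots,T$, and none of them is stable. Hence $\sum_{t\le T}\P(m_t\notin M^*)\ge T^{1/4-o(1)}$.
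\end{example}

\end{document}
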